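\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal Conformal Prediction Intervals for Small Areas\\ under Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal prediction region built from the posterior predictive density of a working model is valid and Bayes-optimal, but it need not be an interval. Bersson and Hoff proved that under the conjugate normal model it is an interval that contains the posterior mean and has order statistics as its endpoints. In this article, we determine how far that conclusion extends. For general working models and priors, we show that the region contains an explicit Bayes point prediction, and we give a necessary and sufficient condition for the order statistic formula. The condition holds for every sample in all log-concave location-scale models with a suitably log-concave prior. For unrestricted priors it can fail, and our main result is the exact exponential rate of failure. In a smooth unimodal location-scale family, the largest prior predictive probability of failure over all priors is $e^{-n\rho+o(n)}$, where $\rho$ is the least Chernoff information between two members of the family that have a multimodal mixture. For the normal family, $\rho\approx0.445$.

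\smallskip\noindent\textit{Keywords}: Chernoff information; Exchangeability; Hierarchical model; Log-concavity; Prediction region; Unimodality.
\end{abstract}

\section{Introduction}

When a survey is divided among many areas, most areas contribute few observations, and prediction within an area benefits from information collected elsewhere. Frequentist and Bayes (FAB) conformal prediction uses such information without giving up area-level coverage. The information is expressed as a prior in a working model, and the posterior predictive density of that model serves as the conformity measure. Coverage then requires only exchangeability \citep{Vovk2005}, and the region minimizes prior expected volume among nonparametric regions with the same constant coverage \citep{Hoff2023}.

To report such a region, one needs to know its shape. Theorem 2 of \citet{BH2024} gives the shape for the conjugate working model
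\begin{equation}\label{conj}
Y_i\mid\theta,\sigma\sim N(\theta,\sigma^2),\qquad
\theta\mid\sigma\sim N(\mu,\tau^2\sigma^2),\qquad
1/\sigma^2\sim \mathrm{Gamma}(a/2,b/2).
\end{equation}
The region is an interval, it contains the posterior mean of $\theta$, and its endpoints are two order statistics of a list of $2n$ numbers.

To see why conjugacy cannot simply be dropped, let $\sigma=1$ and let the prior put equal mass on $\theta=-2$ and $\theta=2$. For the sample $(0,1)$ and error rate $1/3$, the FAB region is approximately $[-2.98,-1]\cup[0,3.99]$. A search that moves outward from the point $1$ and stops at the first rejected candidate misses the left piece, and the coverage guarantee does not apply to its output. We show below that disconnected regions also occur under the Fay--Herriot model with unknown area variances.

Later work has dealt with other priors either numerically or by changing the conformity measure. \citet{FH2021} and \citet{DL2025} evaluate posterior predictive scores on a grid by importance sampling. \citet{ACC2026} introduce a heavy-tailed working model, whose region they approximate by an interval, and prove that a plug-in empirical Bayes score gives an exact interval. \citet{SPX2026} prove an interval property for another plug-in score when $n$ is large enough, and \citet{Feng2026} obtains a common center and an order statistic representation for energy scores. For FAB confidence regions, \citet{CC2024} show that the posterior mean is contained in the region under general priors. These results do not describe the shape of the Bayes-optimal conformal region for a non-conjugate prior.

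In this article, we give such a description in three steps.
\begin{enumerate}
\item In a general working model, the region contains an explicit point prediction. The order statistic formula holds for all samples if and only if the predictive density given any $n-1$ observations is unimodal (Theorem \ref{thm:general}).
\item This condition holds in every log-concave location-scale model with a suitably log-concave prior (Theorem \ref{thm:logconcave}). The theorem of Bersson and Hoff is a special case.
\item With no assumption on the prior, the formula holds outside an event of exponentially small prior predictive probability, and we identify the best possible exponent (Theorem \ref{thm:main}). This covers normal, logistic, Gumbel and Student $t$ working models with unknown location and scale.
\end{enumerate}

Section \ref{sec:general} contains the results that hold at each sample size, and Section \ref{sec:arbitrary} treats arbitrary priors. Section \ref{sec:areas} applies both to multiple areas, and Section \ref{sec:discussion} discusses their limits. Proofs are collected in Appendix \ref{app:proofs}.

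\section{Bayes-Optimal Conformal Prediction}\label{sec:general}

\subsection{Review of FAB Conformal Prediction}

Let $n\ge2$, and consider the working model
\begin{equation}\label{model}
Y_1,\dots,Y_{n+1}\mid\xi\ \stackrel{iid}{\sim}\ f_\xi,\qquad \xi\sim\pi,
\end{equation}
where each $f_\xi$ is a positive density on $\R$ and $\pi$ is a probability measure. For a vector $\x$ of any length, write
\[
m(\x)=\int\prod_j f_\xi(x_j)\,\pi(d\xi),\qquad p(t\mid\x)=m(\x,t)/m(\x).
\]
Given a sample $\y\in\R^n$, let $\y_{-i}$ omit $y_i$, and put $q_i=p(\cdot\mid\y_{-i})$. We call $\y$ \emph{proper} if $m(\y)$, the $m(\y_{-i})$ and $p(\cdot\mid\y)$ are finite, and the $q_i$ are finite and continuous. This requirement only ensures that the scores are well defined and continuous, and we verify it wherever it is used.

For a candidate $t$, the conformity scores are $c_i(t)=p(y_i\mid\y_{-i},t)$ for $i\le n$ and $c_{n+1}(t)=p(t\mid\y)$. Following \citet{BH2024}, define the sub-regions of acceptance and their count by
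\[
S_i=\{t:c_i(t)\le c_{n+1}(t)\},\qquad N(t)=\#\{i\le n:t\in S_i\}.
\]
The FAB conformal region with error rate $\alpha$ is
\[
A_k(\y)=\{t:N(t)\ge k\},\qquad k=\lfloor\alpha(n+1)\rfloor.
\]
Its coverage is at least $1-\alpha$ for exchangeable data, whether or not Model \eqref{model} is correct. Since $A_0=\R$, we consider $1\le k\le n$.

\begin{definition}[interval property]
A sample $\y$ has the interval property if it is proper and $A_k(\y)$ is an interval for every $k=1,\dots,n$.
\end{definition}

Throughout, a density $q$ is called \emph{unimodal} if every set $\{q\ge h\}$ is an interval, possibly empty.

\subsection{Prediction via a General Working Model}

We begin by removing the candidate from the conditioning set. The identity behind the first lemma is known; versions of it appear in \citet{Hoff2023}, \citet{DL2025} and \citet{ACC2026}.

\begin{lemma}\label{lem:loo}
For a proper sample,
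\[
S_i=\{t:q_i(t)\ge q_i(y_i)\}
=\big\{t:E[f_\xi(t)/f_\xi(y_i)\mid\y]\ge1\big\}.
\]
\end{lemma}

The sub-regions are therefore level sets of $n$ different densities. They nevertheless always have a point in common. Let
\[
\ell(t)=E[\log f_\xi(t)\mid\y],
\]
and call $t$ a \emph{central point} if $\ell(t)\ge\max_i\ell(y_i)$. At least one observation is a central point. So is any maximizer of $\ell$, that is, any Bayes point prediction for the loss $-\log f_\xi(t)$.

\begin{lemma}\label{lem:center}
For a proper sample, each $\ell(y_i)$ is finite, and every central point belongs to all of $S_1,\dots,S_n$. In the normal model with any prior on $(\theta,\sigma)$, the point
\begin{equation}\label{center}
\hat\theta=E[\theta/\sigma^2\mid\y]\big/E[1/\sigma^2\mid\y]
\end{equation}
is central whenever the two expectations are finite.
\end{lemma}

Lemmas 1 and 2 of \citet{BH2024} show that a conformal region is an interval when its sub-regions are intervals with a common point. We now know that the common point is automatic, and the next theorem shows that the remaining hypothesis is necessary.

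\begin{theorem}\label{thm:general}
Under Model \eqref{model}, let $\y$ be proper.
\begin{enumerate}
\item[(a)] Every $A_k(\y)$ contains every central point.
\item[(b)] The sample has the interval property if and only if every $S_i$ is an interval. In that case $S_i=[l_i,u_i]$ is bounded, and for $\vv=(l_1,\dots,l_n,u_1,\dots,u_n)$,
\begin{equation}\label{formula}
A_k(\y)=\big[\vv_{(k)},\ \vv_{(2n-k+1)}\big],\qquad k=1,\dots,n.
\end{equation}
\item[(c)] Suppose all samples are proper. Then all samples have the interval property if and only if $p(\cdot\mid\x)$ is unimodal for every $\x\in\R^{n-1}$.
\end{enumerate}
\end{theorem}

\subsection{Prediction Region Properties and Computation}

From here on, the working model is a location-scale family:
\begin{equation}\label{locscale}
f_\xi(t)=\frac1\sigma f\Big(\frac{t-\theta}{\sigma}\Big),\qquad
\xi=(\theta,\sigma)\in\Theta=\R\times(0,\infty).
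\end{equation}
When the scale is unknown, the predictive density need not be log-concave even if $f$ is. Under Model \eqref{conj}, for instance, it is a $t$ density. Unimodality does survive, by an argument from convex geometry that goes back to \citet{Ball1988}. We use the coordinates $(\beta,\lambda)=(\theta/\sigma,1/\sigma)$, in which the likelihood is log-concave \citep{Burridge1981,Pratt1981}.

\begin{theorem}\label{thm:logconcave}
Let $f$ be a positive log-concave density. Suppose $(\beta,\lambda)$ has a prior density $\pi(\beta,\lambda)$ such that $\lambda^{n+1}\pi(\beta,\lambda)$ is log-concave and integrable. Then every sample of size $n$ has the interval property. The FAB region is given by Equation \eqref{formula} and contains every central point.
\end{theorem}

The hypothesis holds whenever $1/\sigma^2$ has a gamma distribution and, independently, $(\theta-\mu)/\sigma$ has a log-concave density $\pi_0$, because then
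\[
\lambda^{n+1}\pi(\beta,\lambda)\propto\lambda^{n+a}e^{-b\lambda^2/2}\pi_0(\beta-\mu\lambda).
\]
It is preserved if $\theta$ or $\sigma$ is restricted to an interval. The density $f$ may be normal, Laplace, logistic or Gumbel, among others.

Normal $f$ and $\pi_0$ give Model \eqref{conj}. There, Equation \eqref{center} is the posterior mean, and $q_i$ is a $t$ density with center
\[
\tilde\theta_{-i}=\Big(\mu/\tau^2+\sum_{j\ne i}y_j\Big)\Big/(1/\tau^2+n-1).
\]
The endpoints of $S_i$ are $y_i$ and $2\tilde\theta_{-i}-y_i$. The latter equals the quantity $g(y_i)$ of \citet{BH2024}, so their Theorem 2 is recovered.

For normal data with known variance, we can identify exactly which priors always give intervals.

\begin{corollary}\label{cor:known}
In the normal model with known $\sigma$, every sample of size $n$ has the interval property if and only if
\[
\Var(\theta\mid\y)\le\sigma^2\quad\text{for all }\y\in\R^n.
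\]
This condition holds for
\begin{enumerate}
\item[(a)] a Student $t$ prior with $d$ degrees of freedom and scale $\tau$, if $n-1\ge(d+1)\sigma^2/(8d\tau^2)$;
\item[(b)] the horseshoe prior $\theta\mid\tau\sim N(0,\tau^2\sigma^2/n)$, with $\tau$ standard half-Cauchy, for every $n\ge2$.
\end{enumerate}
\end{corollary}

Part (b) uses the prior of \citet{CPS2010} with the scaling of \citet{ACC2026}. It shows that their heavy-tailed working model yields an exact interval when $\sigma$ is fixed. It does not address their variant in which $\sigma$ is re-estimated for each candidate.

When the interval property holds, no grid is needed. The count $N$ is monotone on each side of a central point, so two bisections locate the endpoints of $A_k$.

\section{Prediction Intervals under Arbitrary Priors}\label{sec:arbitrary}

The example in the introduction rules out an interval property for all priors and all samples. We now keep all priors and ask how likely the exceptional samples can be.

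\begin{definition}[regular density]
A density $f$ is regular if
\begin{enumerate}
\item[(i)] $f$ is positive and twice continuously differentiable, with $f''$ bounded;
\item[(ii)] $zf'(z)<0$ for $z\ne0$, $f''(0)<0$, and each zero of $f''$ is a limit of points where $f''>0$;
\item[(iii)] $\liminf_{|z|\to\infty}\{-zf'(z)/f(z)\}>1$.
\end{enumerate}
\end{definition}

The normal, logistic and Gumbel densities are regular, as are all Student $t$ densities, including the Cauchy. The \citet{Chernoff1952} information between two members of the family \eqref{locscale} is
\[
\Ch(\xi,\xi')=-\log\min_{0\le u\le1}\int f_\xi^{1-u}f_{\xi'}^{u}.
\]
By the \emph{diameter} of a subset of $\Theta$ we mean the supremum of $\Ch$ over pairs of its points. Define
\[
\rho=\rho(f)=\inf\big\{\Ch(\xi,\xi'):\ wf_\xi+(1-w)f_{\xi'}\text{ is not unimodal for some }w\in(0,1)\big\}.
\]

Although $\rho$ is defined through pairs, it controls mixtures with any number of components. The idea of reducing unimodality of mixtures to two components is due to \citet{Kemperman1991}. We need the following strict form.

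\begin{lemma}\label{lem:pairs}
Let $f$ be regular. Then $0<\rho<\infty$. If a probability measure $G$ on $\Theta$ has compact support of diameter less than $\rho$, then $q=\int f_\xi\,dG$ satisfies $q''(t)<0$ whenever $q'(t)=0$.
\end{lemma}

A posterior distribution also has some mass far from its center, and this mass can create modes in the tails of the predictive density. The next lemma shows that high enough level sets are unaffected. Let
\[
W(\xi)=1+\sigma^{-3}+|\theta|\sigma^{-2}.
\]

\begin{lemma}\label{lem:certificate}
Let $f$ be regular, $0<r<\rho$, and $K\subset\Theta$ compact. There is an $\eta>0$ with the following property. Suppose $G$ is a probability measure on $\Theta$, $\Gamma\subset K$ is a Borel set of diameter at most $r$, $h>0$, and
\[
\int_{\Theta\setminus\Gamma}W\,dG\le\eta,\qquad \int_{\Theta\setminus K}W\,dG\le\eta h.
\]
Then $\{t:\int f_\xi(t)\,dG\ge h\}$ is an interval.
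\end{lemma}

These lemmas lead to our main theorem. Let $P_\pi$ be the marginal distribution of the sample under the working model with prior $\pi$. Let $\mathcal D_n$ be the event that the sample lacks the interval property for that prior. Outside $\mathcal D_n$, the FAB region is given by Equation \eqref{formula} at every error rate and contains every central point.

\begin{theorem}\label{thm:main}
Let $f$ be regular. With the supremum taken over all probability measures $\pi$ on $\Theta$,
\[
\lim_{n\to\infty}\frac1n\log\sup_\pi P_\pi(\mathcal D_n)=-\rho(f).
\]
The same limit is obtained from two-point priors alone. Moreover, there is a constant $C<\infty$ such that for each $n$, under some two-point prior, all of $A_1,\dots,A_n$ are disconnected with probability at least $e^{-Cn}$.
\end{theorem}

The prior may be discrete or multimodal, may have no moments, and may change with $n$. For the normal family, the condition for a bimodal mixture is classical \citep{RF1969}, and the exponent can be written out.

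\begin{corollary}\label{cor:normal}
For the normal family,
\begin{equation}\label{rho}
\rho=\frac12\inf_{\substack{\omega\ge1\\0<s<1}}\ \max_{0\le u\le1}
\left\{\frac{u(1-u)\,\omega}{(1-u+u\omega)\,s(1-s)(1-s+s\omega)}
+\log\frac{1-u+u\omega}{\omega^u}\right\},
\end{equation}
and $1/3\le\rho<0.451$.
\end{corollary}

Here $\omega$ is the ratio of the two variances. Numerical evaluation of Equation \eqref{rho}, which is not used in any proof, gives $\rho\approx0.445$, near $\omega=4.5$. Setting $\omega=1$ gives $1/2$, so the worst case requires uncertainty about the variance as well as the mean.

Theorem \ref{thm:main} measures probability under the working model, as does the Bayes risk that the FAB region minimizes. For a fixed prior, Lemma \ref{lem:certificate} also gives a conclusion when the working model is wrong.

\begin{theorem}\label{thm:frequentist}
Let $Y_1,Y_2,\dots$ be i.i.d.\ from any distribution with mean $\theta_0$ and variance $\sigma_0^2\in(0,\infty)$. Use the normal working model with any prior whose support contains $(\theta_0,\sigma_0)$. Then, almost surely, $(Y_1,\dots,Y_n)$ has the interval property for all sufficiently large $n$.
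\end{theorem}

\section{FAB Small Area Prediction}\label{sec:areas}

\subsection{The Fay--Herriot Working Model}

The multi-area working model of \citet{BH2024} is a version of that of \citet{FH1979} in which the area means are normal and are independent of inverse-gamma area variances. Given the other means, the prior for one area has the form
\begin{equation}\label{semi}
\theta\sim N(\mu,\tau^2)\quad\text{independently of}\quad 1/\sigma^2\sim\mathrm{Gamma}(a/2,b/2).
\end{equation}
They pass to the conjugate prior \eqref{conj} by plugging in an estimate of the area variance. Their theorem does not remain true if this step is omitted.

\begin{proposition}\label{prop:FH}
Fix any $\mu\in\R$ and $\tau,a,b>0$. Under the normal working model with prior \eqref{semi}, for every sufficiently large $n$ there are a sample $\y$ and a level $k$ for which $A_k(\y)$ is disconnected.
\end{proposition}

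\subsection{Information Sharing via an Arbitrary Linking Model}

Now suppose area $j\in\{1,\dots,J\}$ supplies $n_j$ observations from $f_{\xi_j}$, all independent given the parameters, where $f$ is regular. Let $(\xi_1,\dots,\xi_J)$ have any joint distribution, possibly involving covariates, spatial dependence and hyperpriors. For area $j$, take as the prior $\pi_j$ the conditional distribution of $\xi_j$ given the data from the other areas. This prior does not use the data of area $j$, so area-level coverage is retained when the samples are independent across areas.

Usually $\pi_j$ is random and has no closed form, which makes conditions on its shape hard to check. Theorem \ref{thm:main} needs none. Conditioning on the other areas shows that, for each $r<\rho$, under the working model,
\[
P\big(\text{Equation \eqref{formula} holds in all areas at all levels}\big)\ \ge\ 1-C_{f,r}\sum_{j=1}^Je^{-rn_j},
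\]
where $C_{f,r}$ depends neither on $J$ nor on the linking model. Sample sizes of order $\log J$ therefore suffice for all $J$ regions to be intervals with high probability.

\section{Discussion}\label{sec:discussion}

The conclusions proved by Bersson and Hoff depend on their model to different degrees. Containment of a Bayes point prediction needs no shape assumption. The interval property and the order statistic formula hold for all samples exactly when the predictive densities are unimodal, and log-concavity is enough for this. For any prior in a regular family, they fail with probability at most $e^{-n\rho+o(n)}$, and the exponent cannot be improved.

Two limitations remain. First, the constant $C_{f,r}$ comes from a compactness argument, so Theorem \ref{thm:main} gives no numerical guarantee at a particular small $n$. At such sample sizes one can use Theorem \ref{thm:logconcave} or Corollary \ref{cor:known}, or check Theorem \ref{thm:general}(b) directly. Second, $\rho$ is the exact exponent for failure at some error rate. At one prescribed error rate, Theorem \ref{thm:main} places the worst failure probability between $e^{-Cn}$ and $e^{-n\rho+o(n)}$, and we have not determined the exact exponent.

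\appendix

\section{Notation Simplification}\label{app:notation}

Uniformity over priors comes from a change of coordinates in which the law of the parameter does not depend on the prior. We set this up here, after recording some consequences of regularity.

Let $f$ be regular. Since $f$ and $f''$ are bounded, so is $f'$. Let $M$ bound all three in absolute value. Condition (iii) gives $f(z)=O(|z|^{-1-\gamma})$ for some $\gamma>0$. Hence, as $\xi$ ranges over a compact set, the densities $f_\xi$ have a common integrable bound. By dominated convergence, $\int f_\xi^{1-u}f_{\xi'}^u$ is continuous in $(u,\xi,\xi')$, and so $\Ch$ is continuous. It is also symmetric, and it is unchanged when the same increasing affine map is applied to both distributions.

Put $\nu=n-1\ge4$, $\X=(Y_1,\dots,Y_\nu)$ and $j=\lceil\nu/3\rceil$. Define
\[
L=\X_{(j)},\qquad D=\X_{(\nu+1-j)}-\X_{(j)}.
\]
Under the working model, the variables $Z_i=(Y_i-\theta)/\sigma$ are i.i.d.\ with density $f$ and are independent of $\xi$. Let $L_Z$ and $D_Z$ be the same statistics computed from $Z_1,\dots,Z_\nu$. The standardized parameter and the standardized last observation are
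\[
\xi^*=(\theta^*,\sigma^*)=\Big(\frac{\theta-L}{D},\frac\sigma D\Big)=\Big(-\frac{L_Z}{D_Z},\frac1{D_Z}\Big),
\qquad U=\frac{Y_n-L}{D}=\theta^*+\sigma^*Z_n.
\]
Their joint law is the same for every prior. Let $G$ be the conditional law of $\xi^*$ given $\X$. Then $q=\int f_\xi\,dG$ is the conditional density of $U$ given $\X$, and Lemma \ref{lem:loo} gives
\begin{equation}\label{standardized}
S_n=L+D\cdot\{t:q(t)\ge q(U)\}.
\end{equation}

\begin{lemma}\label{lem:tail}
For each $B>0$ there are a compact $K\subset\Theta$ and an integer $n_0$, depending only on $f$ and $B$, such that for all $n\ge n_0$ and all priors, the sample is almost surely proper and
\[
E\big[W(\xi^*)1\{\xi^*\notin K\}\big]\le e^{-B\nu}.
\]
\end{lemma}

\begin{proof}
Let $V=\max(|L_Z|,|L_Z+D_Z|)$ and $R\ge\max(1,M)$. If $V>R$, at least $j$ of $|Z_1|,\dots,|Z_\nu|$ exceed $R$. Thus, for a constant $C_0$ depending on $f$,
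\begin{equation}\label{Vtail}
P(V>R)\le2^\nu P(|Z_1|>R)^{\nu/3}\le(C_0R^{-\gamma})^{\nu/3}.
\end{equation}
If $D_Z<1/R$, some interval $[Z_i,Z_i+1/R]$ contains at least $\nu+1-2j\ge\nu/4$ of the other variables. Thus
\[
P(D_Z<1/R)\le\nu2^\nu(M/R)^{\nu/4}.
\]
Outside these two events, $\xi^*$ lies in $K=[-R^2,R^2]\times[1/(2R),R]$. Also,
\[
W(\xi^*)=1+D_Z^3+|L_Z|D_Z\le1+8V^3+2V^2,
\]
so $E[W(\xi^*)^2]$ is bounded for large $\nu$ by \eqref{Vtail}. The Cauchy--Schwarz inequality gives the stated bound once $R$ is chosen large enough.

The marginal densities at the sample and its subsamples are almost surely finite. Since $E[W(\xi^*)]<\infty$, we have $E[\sigma^{-1}\mid\X]<\infty$ almost surely, which makes $p(\cdot\mid\X)$ bounded and continuous. The same holds for every subsample of size $n-1$, and for the full sample on replacing $\nu$ by $n$.
\end{proof}

\section{Proofs}\label{app:proofs}

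We use the theorem of \citet{Prekopa1973}: if $F(x,z)$ is log-concave on a product of Euclidean spaces, then $x\mapsto\int F(x,z)\,dz$ is log-concave.

\begin{proof}[Proof of Lemma \ref{lem:loo}]
Both scores have the finite positive numerator $m(\y,t)$. Therefore
\[
\frac{c_{n+1}(t)}{c_i(t)}=\frac{m(\y_{-i},t)}{m(\y)}=\frac{q_i(t)}{q_i(y_i)}
=E\Big[\frac{f_\xi(t)}{f_\xi(y_i)}\,\Big|\,\y\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:center}]
Since $E[f_\xi(t)\mid\y]=p(t\mid\y)<\infty$, the function $\ell$ is well defined with values in $[-\infty,\infty)$. Since $E[1/f_\xi(y_i)\mid\y]=m(\y_{-i})/m(\y)<\infty$, each $\ell(y_i)$ is finite. For a central point $t$, Jensen's inequality gives
\[
E[f_\xi(t)/f_\xi(y_i)\mid\y]\ge\exp\{\ell(t)-\ell(y_i)\}\ge1,
\]
so $t\in S_i$ by Lemma \ref{lem:loo}. In the normal model,
\[
\ell(t)-\ell(y_1)=(t-y_1)E[\theta/\sigma^2\mid\y]-\tfrac12(t^2-y_1^2)E[1/\sigma^2\mid\y],
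\]
which is maximized at $\hat\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Part (a) follows from Lemma \ref{lem:center}. For the rest, fix a central point $t^*$, and note that the $S_i$ are closed.

Suppose each $S_i$ is an interval. It is bounded, because the density $q_i$ is at least $q_i(y_i)>0$ on it, and $l_i\le t^*\le u_i$. For $t\le t^*$ we have $N(t)=\#\{i:l_i\le t\}$, and for $t\ge t^*$ we have $N(t)=\#\{i:u_i\ge t\}$. So $A_k$ runs from the $k$th smallest $l_i$ to the $k$th largest $u_i$. This is Equation \eqref{formula}.

Conversely, suppose some $S_i$ is not an interval. Then a point $t_1\notin S_i$ lies strictly between $t^*$ and a point of $S_i$. By symmetry, assume $t_1>t^*$. Let $t_2=\min(S_i\cap[t_1,\infty))>t_1$ and $k=N(t_2)\ge1$. A point $t\in(t_1,t_2)$ close enough to $t_2$ lies outside $S_i$, and outside every closed set $S_j$ that does not contain $t_2$. Hence $N(t)\le k-1$. Thus $A_k$ contains $t^*$ and $t_2$ but not $t$, which proves (b).

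For (c), unimodality makes each $S_i$ an interval by Lemma \ref{lem:loo}. If $q=p(\cdot\mid\x)$ is not unimodal, there are $t_1<t_2<t_3$ with $q(t_2)<\min\{q(t_1),q(t_3)\}$. Let $y_n\in\{t_1,t_3\}$ attain this minimum. For the sample $(\x,y_n)$, the set $S_n$ contains $t_1$ and $t_3$ but not $t_2$, and (b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
The density $f$ is bounded and continuous, and $E_\pi[\lambda^j]<\infty$ for $0\le j\le n+1$. Every sample is therefore proper, by dominated convergence. By Theorem \ref{thm:general}, it suffices to show that $p(\cdot\mid\x)$ is unimodal for each $\x\in\R^{n-1}$. Define
\[
H(z,\lambda)=\int f(z-\beta)\prod_{j=1}^{n-1}f(\lambda x_j-\beta)\,\lambda^{n+1}\pi(\beta,\lambda)\,d\beta.
\]
Let $I$ be the open interval obtained by projecting the interior of $\{\pi>0\}$ onto the $\lambda$ axis. By Pr\'ekopa's theorem, $H$ is log-concave. On $\R\times I$ it is positive, and it is finite because an integrable log-concave function with positive integral has an exponentially decaying bound. So $H$ is continuous there, and
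\[
m(\x,t)=\int_IH(\lambda t,\lambda)\,\frac{d\lambda}{\lambda}.
\]

Let $t=a_0t_0+a_1t_1$, where $a_0,a_1>0$ and $a_0+a_1=1$. For $j=0,1$, put $m_j=m(\x,t_j)$. Let $\lambda_j(u)$, $0<u<1$, be the quantile function of the density $H(\lambda t_j,\lambda)/(\lambda m_j)$ on $I$, and put $h_j=H(\lambda_jt_j,\lambda_j)$. Then $(\log\lambda_j)'=m_j/h_j$. Define an increasing function $\lambda(u)\in I$ and weights $w_j(u)$ by
\[
\frac1\lambda=\frac{a_0}{\lambda_0}+\frac{a_1}{\lambda_1},\qquad w_j=\frac{a_j\lambda}{\lambda_j}.
\]
These satisfy
\[
w_0+w_1=1,\qquad (\lambda t,\lambda)=\sum_jw_j(\lambda_jt_j,\lambda_j),\qquad
(\log\lambda)'=\sum_jw_j\frac{m_j}{h_j}.
\]
Log-concavity and the arithmetic-geometric mean inequality give
\[
H(\lambda t,\lambda)(\log\lambda)'\ge\prod_jh_j^{w_j}\prod_j(m_j/h_j)^{w_j}\ge\min(m_0,m_1).
\]
Integrating over $u\in(0,1)$ yields $m(\x,t)\ge\min(m_0,m_1)$, which is unimodality.
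\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:known}]
Rescale so that $\sigma=1$. Every sample is proper. Let $e(z)$ be the posterior mean of $\theta$ given $n$ observations with sum $z$, so that $e'(z)$ is the posterior variance. If $\x\in\R^{n-1}$ has sum $s$, then
\[
\partial_t\log p(t\mid\x)=e(s+t)-t,\qquad \partial_t^2\log p(t\mid\x)=e'(s+t)-1.
\]
If $e'\le1$, all these predictive densities are log-concave. If $e'(z)>1$ for some $z$, the choice $t=e(z)$, $s=z-t$ gives a strict local minimum. The equivalence now follows from Theorem \ref{thm:general}(c).

For (a), the second derivative of the log prior density is
\[
(d+1)\frac{\vartheta^2-d\tau^2}{(\vartheta^2+d\tau^2)^2}\le\frac{d+1}{8d\tau^2}\le n-1,
\]
where $\vartheta$ is the distance of $\theta$ from the prior center. The posterior given $n-1$ observations is thus log-concave. By Pr\'ekopa's theorem, so is the predictive density.

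For (b), put $s=n\bar y^2/2$ and $\kappa=1/(1+\tau^2)$. The posterior density of $\kappa$ on $(0,1)$ is $(1-\kappa)^{-1/2}e^{-s\kappa}/I(s)$, where
\[
I(s)=2e^{-s}\sum_{j\ge0}\frac{s^j}{j!\,(2j+1)}.
\]
In the rest of this proof, moments of $\kappa$ refer to this density. Write $\bar\kappa=E\kappa$ and $\psi(s)=s\bar\kappa$. Integrating the derivatives of $(1-\kappa)^{1/2}e^{-s\kappa}$ and $\kappa(1-\kappa)^{1/2}e^{-s\kappa}$ over $(0,1)$ gives
\[
\psi=s+\tfrac12-1/I,\qquad sE\kappa^2=(s+\tfrac32)\bar\kappa-1.
\]
Consequently,
\[
n\Var(\theta\mid\y)=1-\bar\kappa+2s\Var\kappa=2\{\psi(1-\bar\kappa)+\bar\kappa\}-1.
\]
It is enough to bound the expression in braces by $3/2$. For $s\le3$ it is at most $3\bar\kappa(1-\bar\kappa)+\bar\kappa\le4/3$. For $s\ge3$ we show that $\psi<3/2$. First,
\[
I(3)\le2e^{-3}\{2.9+(e^3-8.5)/7\}<1/2,
\]
so $\psi(3)<3/2$. Next, $\psi'=\bar\kappa-s\Var\kappa=1-\psi+\psi(\psi-\frac12)/s$. This is negative when $\psi=3/2$ and $s>3$, so $\psi$ cannot reach $3/2$.
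\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
An equal mixture of two distant translates of $f$ is not unimodal, so $\rho<\infty$. Choose $\delta>0$ with $f''<0$ on $[-\delta,\delta]$, and consider $\xi,\xi'$ with $\sigma\le\sigma'$. If $|\theta-\theta'|\le\delta\sigma$, every mixture of the two densities increases up to the first mode, is concave between the modes, and decreases afterwards. It is therefore unimodal. Otherwise, the probabilities that the two densities assign to $(-\infty,\theta']$ differ by at least
\[
\epsilon=\min\Big(\int_{-\delta}^0f,\ \int_0^\delta f\Big)>0.
\]
Their total variation distance is then at least $\epsilon$, so $\int(f_\xi f_{\xi'})^{1/2}\le(1-\epsilon^2)^{1/2}$. Hence $\rho>0$.

Now suppose $q'(t)=0$ and $q''(t)\ge0$. The set
\[
\mathcal V=\{(f_\xi'(t),f_\xi''(t)):\xi\in\operatorname{supp}G\}\subset\R^2
\]
is compact, and its convex hull meets $\{0\}\times[0,\infty)$. The highest point of the hull on this half-line is a boundary point of the hull. It lies on a supporting line, so it is a convex combination of at most two points of $\mathcal V$. Thus some mixture $p$ of $f_{\xi_1}$ and $f_{\xi_2}$, with $\Ch(\xi_1,\xi_2)<\rho$, has $p'(t)=0$ and $p''(t)\ge0$.

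By condition (ii), $f_\xi'(t)=0$ implies $f_\xi''(t)<0$. So both weights are positive, and the two first derivatives are nonzero with opposite signs. Writing $z_j=(t-\theta_j)/\sigma_j$, we may assume $z_1<0<z_2$. For any such $z_j$ and $\sigma_j$, the unique mixture with a critical point at $t$ has weights proportional to $\sigma_j^2/|f'(z_j)|$. Its second derivative at $t$ has the sign of
\begin{equation}\label{Delta}
\Delta=\frac{f''(z_1)}{\sigma_1|f'(z_1)|}+\frac{f''(z_2)}{\sigma_2|f'(z_2)|}.
\end{equation}
We have $\Delta\ge0$. If $\Delta=0$, an arbitrarily small change of $(z_1,\sigma_1)$ makes it positive: change $\sigma_1$ if $f''(z_1)\ne0$, and otherwise move $z_1$ to a point where $f''>0$. By continuity of $\Ch$, we obtain a pair with Chernoff information below $\rho$ that has a mixture with a strict local minimum. This contradicts the definition of $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:certificate}]
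Let $q=\int f_\xi\,dG$ and $T=1+\max_K|\theta|$. The function $f_\xi$ and its first two derivatives are bounded in absolute value by $MW(\xi)$. So $q$ is twice continuously differentiable, and we may differentiate under the integral.

We first treat $[-T,T]$. Let $\mathcal G$ be the set of probability measures $G_0$ on $K$ with $(G_0\otimes G_0)\{\Ch>r\}=0$. Because $\{\Ch>r\}$ is open, $\mathcal G$ is weakly compact, and the support of each member has diameter at most $r$. Write $q_0=\int f_\xi\,dG_0$. The function $\max\{|q_0'(t)|,-q_0''(t)\}$ is continuous on $\mathcal G\times[-T,T]$, and it is positive by Lemma \ref{lem:pairs}. It is therefore at least $2\delta$ for some $\delta>0$ depending only on $f$, $r$ and $K$.

Require $\eta<\min(1/2,\delta/M)$. Then $G(\Gamma)\ge1/2$ and $G_0=G(\cdot\mid\Gamma)\in\mathcal G$. The first two derivatives of $q-G(\Gamma)q_0$ are bounded in absolute value by $M\eta<\delta$. So at each $t\in[-T,T]$, either $q'(t)\ne0$ or $q''(t)<0$. In particular, $q$ has no local minimum in $[-T,T]$.

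Next let $|t|\ge T$. For $\xi\in K$, the quantity $z=(t-\theta)/\sigma$ is bounded away from zero, and $t/(t-\theta)\ge1/2$. By conditions (ii) and (iii), there is a $\kappa>0$, depending only on $f$ and $K$, such that
\[
\frac{tf_\xi'(t)}{f_\xi(t)}=\frac{t}{t-\theta}\,\frac{zf'(z)}{f(z)}\le-\kappa.
\]
For every $\xi\in\Theta$ we have $(t-\theta)f_\xi'(t)\le0$, and so $tf_\xi'(t)\le\theta f_\xi'(t)\le MW(\xi)$. Integrating over $K$ and its complement gives
\[
tq'(t)\le-\kappa\{q(t)-M\eta h\}+M\eta h.
\]
Require also $M\eta(1+\kappa)<\kappa$. Then $tq'(t)<0$ whenever $|t|\ge T$ and $q(t)=h$.

If $\{q\ge h\}$ were not an interval, there would be $t_1<t_2$ with $q(t_1)=q(t_2)=h$ and $q<h$ between them. Then $q'(t_1)\le0\le q'(t_2)$, which forces $t_1>-T$ and $t_2<T$. So $q$ would have a local minimum in $(-T,T)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} We use the notation of Appendix \ref{app:notation}. Fix $0<\epsilon<r<\rho$. Take $K$ from Lemma \ref{lem:tail} with $B=\rho(2+1/\gamma)$, and then $\eta$ from Lemma \ref{lem:certificate}. Put $h=e^{-\rho(1+1/\gamma)\nu}$. All implied constants below are independent of $n$ and $\pi$.

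When $\xi^*\in K$, $|U|$ is at most a constant times $1+|Z_n|$. Hence $P(|U|>e^{\rho\nu/\gamma})=O(e^{-\rho\nu})$. Since $q$ is the conditional density of $U$,
\begin{equation}\label{b1}
P\{q(U)<h\}\le P(|U|>e^{\rho\nu/\gamma})+2he^{\rho\nu/\gamma}=O(e^{-\rho\nu}).
\end{equation}
Since $G$ is the conditional law of $\xi^*$, Markov's inequality gives
\begin{equation}\label{b2}
P\Big(\int_{\Theta\setminus K}W\,dG>\eta h\Big)\le\frac{e^{-B\nu}}{\eta h}=O(e^{-\rho\nu}).
\end{equation}

We now construct a confidence set for $\xi^*$ of diameter at most $r$. Let $\Lambda(\xi)=\prod_{i\le\nu}f_\xi((Y_i-L)/D)$, and define
\[
\Gamma=\{\xi\in K:\ \Lambda(\xi)>\Lambda(\xi')\text{ for all }\xi'\in K\text{ with }\Ch(\xi,\xi')\ge r\}.
\]
This set depends only on $\X$. By compactness of $K$, membership is an open condition on $\xi\in K$ and the standardized data, so it is jointly measurable. Two points of $\Gamma$ cannot have Chernoff information $r$ or more, since each would then have a larger likelihood than the other. So $\Gamma$ has diameter at most $r$.

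Suppose $\xi^*\in K\setminus\Gamma$, and apply the map $t\mapsto(t-\theta^*)/\sigma^*$. It sends the standardized data to $Z_1,\dots,Z_\nu$ and $\xi^*$ to $(0,1)$. It follows that $\prod_{i\le\nu}f_\zeta(Z_i)\ge\prod_{i\le\nu}f(Z_i)$ for some $\zeta$ in the fixed compact set
\[
K'=\Big\{\Big(\frac{\theta'-\theta}{\sigma},\frac{\sigma'}{\sigma}\Big):\ \xi,\xi'\in K,\ \Ch(\xi,\xi')\ge r\Big\}.
\]
We bound the probability of this by a finite covering, as in \citet{Wald1949}. For each $\zeta\in K'$ there is a $u\in(0,1)$ with $\int f^{1-u}f_\zeta^u\le e^{-r}$. By dominated convergence, $\zeta$ has a neighborhood $\mathcal O$ for which $\bar f=\sup_{\zeta'\in\mathcal O}f_{\zeta'}$ satisfies $\int f^{1-u}\bar f^u\le e^{-(r-\epsilon)}$. Markov's inequality gives
\[
P\Big(\prod_{i\le\nu}\{\bar f(Z_i)/f(Z_i)\}^u\ge1\Big)\le e^{-(r-\epsilon)\nu}.
\]
Finitely many of these neighborhoods cover $K'$, so $P(\xi^*\in K\setminus\Gamma)=O(e^{-(r-\epsilon)\nu})$. Therefore
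\begin{equation}\label{b3}
P\Big(\int_{\Theta\setminus\Gamma}W\,dG>\eta\Big)
\le\frac{e^{-B\nu}+P(\xi^*\in K\setminus\Gamma)\max_KW}{\eta}=O(e^{-(r-\epsilon)\nu}).
\end{equation}

Outside the events in \eqref{b1}--\eqref{b3}, Lemma \ref{lem:certificate} applies at the level $q(U)\ge h$, and $S_n$ is an interval by \eqref{standardized}. By exchangeability, the same bound holds for each $S_i$. Theorem \ref{thm:general}(b) and a union bound give
\[
\sup_\pi P_\pi(\mathcal D_n)=O(ne^{-(r-\epsilon)\nu}).
\]
Letting $r\uparrow\rho$ and $\epsilon\downarrow0$ shows that the limit superior in the theorem is at most $-\rho$.

\smallskip
\emph{Lower bound.} Let $f_0,f_1$ be members of the family with a mixture that is not unimodal, and let $\Ch$ be their Chernoff information. Put $g=\log(f_1/f_0)$ and $p_s=(f_0+e^sf_1)/(1+e^s)$. By the intermediate value theorem, there are $s_0$, $y_0$ and $t_1<t_2<t_3$ such that
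\begin{equation}\label{gap}
p_s(t_2)<p_s(y)<\min\{p_s(t_1),p_s(t_3)\}
\end{equation}
holds at $(s,y)=(s_0,y_0)$. By continuity, there are a $\delta>0$ and a compact interval $I$ of positive length such that \eqref{gap} holds whenever $|s-s_0|\le2\delta$ and $y\in I$, and such that $|g-g(y_0)|\le\delta$ on $I$.

Consider the prior on these two members with log odds $d$ in favor of $f_1$. Every sample is proper, and $q_i=p_{s_i}$ with $s_i=d+\sum_{j\ne i}g(y_j)$. If $|s_i-s_0|\le2\delta$ and $y_i\in I$, then $S_i$ contains $t_1$ and $t_3$ but not $t_2$, so $\mathcal D_n$ occurs by Theorem \ref{thm:general}(b).

The function $u\mapsto\int f_0^{1-u}f_1^u$ equals one at $u=0,1$ and is smaller in between, so it has an interior minimizer $u$. Under the density $f_*=e^{\Ch}f_0^{1-u}f_1^u$, the variable $g(Y)$ has mean zero and finite variance. Let $T=\sum_{j\le\nu}g(Y_j)$. Under i.i.d.\ sampling from $f_*$, Chebyshev's inequality puts probability at least $1/2$ on a range $|T|=O(\sqrt n)$. Some interval $I_n$ of length $2\delta$ meeting this range therefore has probability at least a constant times $n^{-1/2}$. Choose $d$ so that $d+I_n$ is centered at $s_0$. We have
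\[
\prod_{j\le\nu}\frac{f_0(Y_j)}{f_*(Y_j)}=e^{-\nu\Ch-uT},\qquad
\prod_{j\le\nu}\frac{f_1(Y_j)}{f_*(Y_j)}=e^{-\nu\Ch+(1-u)T}.
\]
So the event $\{T\in I_n,\ Y_n\in I\}$ has probability at least $e^{-n\Ch-O(\sqrt n)}$ under each of $f_0$ and $f_1$, and hence under $P_\pi$. This event implies $\mathcal D_n$. Since $\Ch$ can be taken arbitrarily close to $\rho$, the limit inferior over two-point priors is at least $-\rho$.

\smallskip
\emph{Failure at all levels.} For $\y\in I^n$, the sum $\sum_{j\le n}g(y_j)$ lies in an interval of length $2\delta n$. Dividing that interval into $n$ equal parts, we find a $d$ such that
\[
\Big|d+\sum_{j\le n}g(y_j)-g(y_0)-s_0\Big|\le\delta
\]
on a subset of $I^n$ with volume at least $|I|^n/n$. On this subset, $|s_i-s_0|\le2\delta$ for every $i$. Hence $N(t_1)=N(t_3)=n$ and $N(t_2)=0$, so every $A_k$ is disconnected. Both densities are bounded below on $I$, so the subset has probability at least $e^{-Cn}$ for some constant $C$.
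\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
By affine invariance and symmetry, it suffices to consider $N(0,1)$ and $N(d,\omega)$ with $d>0$ and $\omega\ge1$. Their Chernoff information is
\begin{equation}\label{normalC}
\frac12\max_{0\le u\le1}\Big\{\frac{u(1-u)d^2}{1-u+u\omega}+\log\frac{1-u+u\omega}{\omega^u}\Big\},
\end{equation}
which is continuous and increasing in $d$. A critical point of a mixture with positive weights has the form $t=sd$ with $0<s<1$. There, Equation \eqref{Delta} becomes
\[
\Delta=\frac{d(1-s+s\omega)}{\omega}-\frac1{d\,s(1-s)}.
\]
A mixture that is not unimodal requires $\Delta\ge0$ for some $s$, and one exists if $\Delta>0$ for some $s$. Substituting the boundary value $d^2=\omega/\{s(1-s)(1-s+s\omega)\}$ into \eqref{normalC} gives \eqref{rho}.

This boundary value is at least $4$. Take $u=1/(1+\sqrt\omega)$, and put $x=(\sqrt\omega-1)/(\sqrt\omega+1)$. Since $\log\sqrt\omega\ge2x$, expression \eqref{normalC} is at least $(1-x)^2/2+x^2\ge1/3$. For the upper bound, take $\omega=4$ and $s=2/3$, so that $d^2=6$. Maximizing the two terms separately gives
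\[
\rho\le\frac13+\frac12\Big(\log\frac3{\log4}-1+\frac{\log4}3\Big)<0.451.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frequentist}]
Finite variance implies $\max_{i\le n}Y_i^2=o(n)$ almost surely. With the strong law, this shows that the mean $\bar y_{-i}$ and variance $s_{-i}^2$ of $\y_{-i}$, both with divisor $\nu=n-1$, converge to $\theta_0$ and $\sigma_0^2$ uniformly in $i$. Fix an outcome for which these statements hold.

The likelihood of $\y_{-i}$ is proportional to $\Lambda_i(\xi)^\nu$, where
\[
\Lambda_i(\xi)=\sigma^{-1}\exp\big[-\{s_{-i}^2+(\bar y_{-i}-\theta)^2\}/(2\sigma^2)\big].
\]
For large $n$ no subsample $\y_{-i}$ is constant. Its likelihood, and that of $\y$, then remain bounded on $\Theta$ after multiplication by $1+\sigma^{-1}$, so $\y$ is proper. Moreover, the functions $W\Lambda_i$ are bounded uniformly in $i$ and large $n$.

The $\Lambda_i$ converge, uniformly in $i$ and $\xi$, to a continuous function that is arbitrarily small outside compact subsets of $\Theta$ and has its unique maximum at $\xi_0=(\theta_0,\sigma_0)$. Let $K$ be a compact neighborhood of $\xi_0$ with diameter at most $\rho/2$. There are constants $0<e_1<e_2$ and a neighborhood $K_0$ of $\xi_0$ such that, for large $n$ and all $i$, $\Lambda_i\le e_1$ outside $K$ and $\Lambda_i\ge e_2$ on $K_0$. The posterior $G_i$ given $\y_{-i}$ therefore satisfies
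\[
\int_{\Theta\setminus K}W\,dG_i\le\frac{e_1^{\nu-1}\sup(W\Lambda_i)}{e_2^\nu\,\pi(K_0)}=O\big((e_1/e_2)^\nu\big).
\]
On the other hand, $q_i(Y_i)\ge G_i(K)\min_Kf_\xi(Y_i)\ge e^{-o(n)}$ uniformly in $i$. For large $n$, Lemma \ref{lem:certificate} applies to every $G_i$ with $\Gamma=K$ and $h=q_i(Y_i)$. So every $S_i$ is an interval, and Theorem \ref{thm:general}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:FH}]
All moments of $1/\sigma$ are finite, so every sample is proper. By Theorem \ref{thm:general}(c), it suffices to find a predictive density that is not unimodal. Rescale so that $\tau=1$, which changes $b$ by a fixed factor. Put $\nu=n-1$ and $\chi=(n+a)/2$. Place $\nu$ observations at a single point, at distance $(3\chi\log n)^{1/2}$ below the prior mean, and translate this point to zero. Then $\mu^2=3\chi\log n$. With $\phi$ the standard normal density, the predictive density is proportional to
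\[
Q(t)=\int\phi(\theta-\mu)\,\psi(\theta,t)\,d\theta,\qquad
\psi(\theta,t)=\{b+\nu\theta^2+(t-\theta)^2\}^{-\chi}.
\]
We show that $Q(\mu/2)<\min\{Q(0),Q(\mu)\}$ for large $n$. Put $\epsilon_n=(\nu\mu^2)^{-\chi}$.

For $\theta\le\mu/10$ we have $\psi(\theta,\mu/2)\le(7n)^\chi\epsilon_n$, and this range has prior mass at most $e^{-0.81\mu^2/2}\le n^{-1.2\chi}$. For $\theta>\mu/10$ we have $\psi(\theta,\mu/2)\le100^\chi\epsilon_n$, and the range $\theta<3\mu/4$ has prior mass at most $n^{-3\chi/32}$. So the range $\theta<3\mu/4$ contributes $o(\epsilon_n)$ to $Q(\mu/2)$.

For $\theta\ge3\mu/4$ we have $\psi(\theta,\mu)\ge\psi(\theta,\mu/2)$. The range $[\mu-2,\mu-1]$ has fixed positive prior mass. On it, $\psi(\theta,\mu)\ge\epsilon_n$ for large $n$, and $\psi(\theta,\mu/2)/\psi(\theta,\mu)\to e^{-1/8}$ uniformly. Thus $Q(\mu)-Q(\mu/2)\ge c\epsilon_n-o(\epsilon_n)>0$ for some $c>0$.

Finally, $\nu\mu^2\ge n^2$ for large $n$, so the bounds above give $Q(\mu/2)\le2\cdot100^\chi n^{-2\chi}$. Integrating over $0\le\theta\le n^{-1/2}$ gives
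\[
Q(0)\ge n^{-1/2}\phi(0)\,(b+1)^{-\chi}n^{-3\chi/2},
\]
which is larger for all sufficiently large $n$.
\end{proof}

\end{document}
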